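# The Oracle Property for Partial Linear Single-Index Models with Unknown Partition, and Its Exact Signal Threshold for Standard Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Oracle theorems for the partial linear single-index model usually take as given which covariates are candidates for the linear part and which for the index. We determine the cost of dropping this information. It is governed by the $L^2$ angle $\varphi$ between the derivative of the link and the constants. Let $s$ of $p$ covariates be active, with smallest effect $b$, and let the link have three bounded derivatives. For correlated sub-Gaussian covariates and sub-Gaussian errors, we study global minimizers of a SCAD-penalized spline criterion. Under identifiability, regularity, growth and tuning conditions, they are asymptotically normal oracle estimators once $n\rho b^2\sin^2\varphi$ diverges and exceeds $(8+\epsilon)\sigma^2\log s$, where $\rho$ is a restricted eigenvalue. No estimator can lower the constant 8 over this class of models. For standard Gaussian covariates, Gaussian errors and a fixed nonlinear link, with $s\to\infty$, $s\le p/2$ and $(s+\log n)\log(np)\log n=o(n)$, the exact threshold for recovering the model is
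$$b^*=\sigma\sqrt{2/n}\,\max\Big\{\sqrt{\log p}+\sqrt{\log s},\ \frac{\sqrt{\log s}}{\sin(\varphi/2)}\Big\}.$$
In that setting, the unknown partition costs nothing at every sparsity level if and only if $\varphi\ge60^\circ$.

**Keywords** oracle property; phase transition; SCAD penalty; spline estimation; structure identification

**2000 MR Subject Classification** 62G08; 62G20; 62J07

## 1 Introduction

The subject of this paper is the regression model
$$Y=W^\top\beta_0+\eta_0(W^\top\gamma_0)+\varepsilon,\qquad \beta_{0j}\gamma_{0j}=0\quad(1\le j\le p),\tag{1}$$
where $\gamma_0$ is a unit vector and $\eta_0$ is an unknown link. Each covariate has one of three roles: linear, index or null. If a partition $W=(X,Z)$ into linear and index candidates is supplied, (1) is the usual partial linear single-index model.

With a supplied partition, [3] studied local linear estimation and [15] studied penalized splines. The oracle property of the SCAD penalty [5] was proved for kernel estimators by [8] and for spline estimators by Wang and Zhu [13, Theorem 2]. The latter theorem concerns a local minimizer, in fixed dimension, with a link in a fixed spline space. A diverging dimension was treated by [18], and an ultrahigh dimensional index by [4].

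In applications the partition is seldom known. [14] allowed the same covariates in both parts. The closest work to ours is [7], which separates linear from index covariates by two penalties; [17] treats the corresponding problem for additive models. To our knowledge, the signal strength that this separation requires has not been determined. In linear regression with independent Gaussian covariates, the threshold $\sigma\sqrt{2/n}(\sqrt{\log p}+\sqrt{\log s})$ for support recovery is well understood [2,6,11].

We strengthen the oracle theorem of [13] in two steps.

First, Theorem 2 removes the known partition, the fixed dimension and the spline form of the link, and it covers every global minimizer. Under Assumptions 1–4 and the rate conditions (8), the unknown partition costs one explicit inequality, whose constant cannot be improved. The covariates may be correlated, and the link may approach a linear function.

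Second, Theorems 3 and 4 locate the exact threshold for standard Gaussian covariates and Gaussian errors, for sparsity within logarithmic factors of $n/\log p$. The upper bound also covers independent sub-Gaussian covariates.

These gains require some stronger hypotheses. We assume sub-Gaussian covariates and errors, whereas [13] needs only a finite error variance. We also control roughness by a constraint instead of a ridge penalty, and we make no claim about computing time.

Section 2 defines the estimators. Section 3 proves the oracle property, and Section 4 proves the matching bounds. Section 5 works out the Gaussian example, and Section 6 concludes.

## 2 Model and Method

### 2.1 Estimating and Variable Selection Procedure

We observe $n$ independent copies of $(Y,W)$ from (1), with $p\ge2$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $P_n$ for the sample mean. The sub-Gaussian and sub-exponential Orlicz norms are $\|\cdot\|_\psi$ and $\|\cdot\|_{\psi_1}$.

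Let $\mathcal L$ and $\mathcal I$ be the supports of $\beta_0$ and $\gamma_0$. Their union is the active set, of size $s$, and its complement is $\mathcal N$. Put
$$T=W^\top\gamma_0,\qquad g=\eta_0'(T),\qquad \mu=\|g\|,\qquad \kappa^2=\operatorname{Var}(g).$$
Define $\varphi\in[0,\pi/2]$ by $\cos\varphi=|Eg|/\mu$, so that $\sin\varphi=\kappa/\mu$. The effect of covariate $j$ is $b_j=\beta_{0j}+\mu\gamma_{0j}$, and $b=\min_{j\notin\mathcal N}|b_j|$.

Fix an integer $m\ge3$ and a constant $M$, and set
$$N_k(\eta)=\max\{|\eta(0)|,\|\eta'\|_\infty,\dots,\|\eta^{(k)}\|_\infty\}.$$
A *spline* will mean a spline of degree $m$ on $\mathbb R$ with simple knots at the multiples of $1/J$ in $[-2\log n,2\log n]$, where $J\ge1$ is an integer. There are $K\asymp J\log n$ knots.

Given a sparsity bound $\bar s$, let $\Theta$ consist of all $\theta=(\beta,\gamma,\eta)$ such that

- $|\beta|\le M$, $|\gamma|=1$, and $\eta$ is a spline with $N_m(\eta)\le M$;
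- $\beta_j\gamma_j=0$ for all $j$, and $\beta,\gamma$ together have at most $\bar s$ nonzero entries.

Write $f_\theta=W^\top\beta+\eta(W^\top\gamma)$, and let $f_0$ be the true regression function. The estimator $\hat\theta$ is any global minimizer over $\Theta$ of
$$Q(\theta)=\tfrac12L(\theta)+\sum_{j=1}^pp_\lambda(|\beta_j|+|\gamma_j|),\qquad L(\theta)=P_n(Y-f_\theta)^2.\tag{2}$$
Here $p_\lambda$ is the SCAD penalty with fixed $a>2$. It is nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and equals $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$.

Replacing $(\gamma,\eta(\cdot))$ by $(-\gamma,\eta(-\,\cdot))$ changes nothing, so in the analysis we take $\gamma^\top\gamma_0\ge0$.

An *oracle estimator* minimizes $L$ over those $\theta\in\Theta$ with $\operatorname{supp}\beta\subset\mathcal L$ and $\operatorname{supp}\gamma\subset\mathcal I$. Denote the minimum by $L^\circ$. The rates below are expressed through
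$$\omega_n^2=\frac{(\bar s+K)\log(np)\log n}{n},\qquad \delta_n^2=\omega_n^2+\bar s\lambda^2+J^{-2m}.$$

### 2.2 A Refinement for Independent Covariates

The following procedure adapts the two-step selector of [11]. Removing the tested covariate from the fit is akin to the distillation of [9].

Fix $\epsilon_0\in(0,1)$. Compute a minimizer $\tilde\theta$ of (2) from the first $\lceil\epsilon_0n\rceil$ observations, and put $\tilde f=f_{\tilde\theta}$. Let $P_{n_1}$ average over the remaining $n_1$ observations. Let $W^{(j)}$ be $W$ with its $j$th entry set to zero, and define
$$U_j=Y-\tilde f(W^{(j)}),\qquad g_j=\tilde\eta'(\tilde\gamma^\top W^{(j)}),\qquad \tilde\sigma^2=P_{n_1}(Y-\tilde f)^2,$$
$$Z_j^L=P_{n_1}(U_jW_j),\qquad Z_j^I=P_{n_1}(U_jW_jg_j)/(P_{n_1}g_j^2)^{1/2}.$$
Classify covariate $j$ by the first rule that applies.

1. If $|\tilde\gamma_j|>\delta_n^{1/2}$, declare it an index covariate.
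2. If $\max(|Z_j^L|,|Z_j^I|)\le(1+\epsilon_0)\tilde\sigma\sqrt{2\log p/n_1}$, declare it null.
3. Declare it linear if $|Z_j^L|\ge|Z_j^I|$, and an index covariate otherwise.

The *refined estimator* minimizes the full-sample $L$ over $\Theta$, subject to the declared roles.

## 3 Asymptotic Theory and Oracle Properties

The model may change with $n$. The quantities $\sigma,\rho,m,M$ and the generic positive constants $c,C$ do not. "With high probability" means with probability tending to one. Let
$$\bar w(t)=E(W\mid T=t),\qquad \tilde W=W-\bar w(T),\qquad S(u,v)=\tilde W^\top(u+gv),$$
and let $\Pi_0=I-\gamma_0\gamma_0^\top$. Note that $\tilde W^\top\gamma_0=0$.

**Assumption 1.** The error is independent of $W$, with mean zero and variance $\sigma^2>0$. Moreover $\|\varepsilon\|_\psi\le C$, and $\|W^\top u\|_\psi\le C|u|$ for all $u$.

**Assumption 2.** We have $s\le\bar s$, $|\beta_0|\le M/2$, $\mu\ge c$ and $N_m(\eta_0)\le M/C_m$. The constant $C_m\ge1$ depends only on $m$ and is fixed in Lemma 2.

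**Assumption 3.** (i) $T$ has a density $q$ such that, for each $t$, $q\ge c\,q(t)$ throughout $[t,t+c]$ or throughout $[t-c,t]$. (ii) $N_{m-1}(u^\top\bar w)\le C|u|$ for all $2\bar s$-sparse $u$.

**Assumption 4.** (i) For some $\rho>0$, $\|S(u,v)\|^2\ge\rho E|\Pi_0(u+gv)|^2$ for all $2\bar s$-sparse $u,v$. (ii) For some $0<\nu_n\le\min(\kappa,1)$, $\|f_\theta-f_0\|\ge\nu_n|\gamma-\gamma_0|$ on $\Theta$.

Assumption 3(i) covers normal densities, and densities bounded above and below on an interval and zero outside it. Assumption 4(i) holds if $\operatorname{Cov}(W\mid T)\succeq\rho\Pi_0$. Assumption 4(ii) quantifies identifiability of the index, which fails for a linear link. Put $r_n=\delta_n/\nu_n$.

Let $\mathcal F$ be the class of functions
$$c_1\varepsilon+c_2\eta_0(T)+\eta_1(W^\top\gamma)+\eta_2(T)+W^\top(u_1+gu_2)+\bar w(T)^\top(u_3+gu_4).$$
Here $\gamma$ is an $\bar s$-sparse unit vector, the $u_i$ are $4\bar s$-sparse, the $\eta_i$ are splines, and $|c_i|,|u_i|,N_m(\eta_i)\le n$.

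**Lemma 1.** (a) *If $\|Z\|_{\psi_1}\le A$ and $x\ge1$, then with probability at least $1-2e^{-x}$,*
$$|(P_n-P)Z|\le\|Z\|\sqrt{2x/n}+CAx\log n/n.$$

(b) *Under Assumptions 1–2 and $\omega_n\le1$, with high probability all $f_1,f_2\in\mathcal F$ satisfy*
$$|(P_n-P)f_1f_2|\le C\omega_n\|f_2\|_\psi\big(\|f_1\|+\omega_n\|f_1\|_\psi\big)+n^{-2}.\tag{3}$$

*Proof.* Put $B=12A\log n$ and $v=\|Z\|^2+A^2/n^2$. Splitting at $|Z|=B$ and applying Cauchy–Schwarz gives, for $k\ge3$,
$$E|Z|^k\le B^{k-2}\|Z\|^2+2\,k!\,(2A)^kn^{-6}\le\tfrac12k!\,vB^{k-2}.$$
Under this moment condition, Bernstein's inequality [1, Theorem 2.10] bounds the deviation by $\sqrt{2vx/n}+Bx/n$ with probability at least $1-2e^{-x}$. This proves (a).

For (b), splitting at $|f_2|=C\|f_2\|_\psi\sqrt{\log n}$ gives
$$\|f_1f_2\|\le C\|f_2\|_\psi\big(\sqrt{\log n}\,\|f_1\|+\|f_1\|_\psi/n\big).\tag{4}$$
Also $\|f_1f_2\|_{\psi_1}\le\|f_1\|_\psi\|f_2\|_\psi$. For each choice of supports, take an $n^{-10}$-net of the parameters, using the norm $N_m$ for splines. The union of these nets has log-cardinality $O((\bar s+K)\log(np))$. Part (a), (4) and a union bound give (3) on the net.

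With high probability, all sampled values of $|\varepsilon|$, $|W_j|$ and $|\bar w_j(T)|$ are at most $C\sqrt{\log(np)}$. On this event each $f\in\mathcal F$ is $O(n^2)$ and is within $O(n^{-8})$ of a net point, both on the sample and in $\|\cdot\|_\psi$. Hence (3) extends to $\mathcal F$. □

**Lemma 2.** *Under Assumptions 1, 2 and 3(i), the following hold for large $n$.*

(a) *Some spline $\eta_*$ has $N_m(\eta_*)\le M/2$ and $\|(\eta_*-\eta_0)(T)\|\le C(J^{-m}+n^{-1})$.*

(b) *Suppose $|k^{(i)}(t)|\le B(1+|t|)$ for $0\le i\le m-1$, and let $1/J\le\ell\le1$. Then some spline $\xi$ has $N_m(\xi)\le CB\ell^{-1}\log n$ and $\|(\xi-k)(T)\|\le CB(\ell^{m-1}\log n+n^{-1})$.*

(c) *If $N_m(h)\le2M$, then $\|h'(T)\|\le C\|h(T)\|^{1-1/m}$.*

*Proof.* We use the standard quasi-interpolant $\mathcal Q_\ell$ of degree $m$ on the knots $\ell\mathbb Z$ [12, Chapter 6]. It reproduces polynomials of degree at most $m$, and its value at $t$ depends only on the function within $O(\ell)$ of $t$. For $1\le j\le m$, the quantity $C\ell^{j-i}\|k^{(j)}\|_\infty$ bounds $\|(\mathcal Q_\ell k-k)^{(i)}\|_\infty$ when $i\le j$, and bounds $\|(\mathcal Q_\ell k)^{(i)}\|_\infty$ when $j<i\le m$.

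Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one for $|t|\le\log n$ and zero for $|t|\ge\log n+1$.

For (a), apply $\mathcal Q_{1/J}$ to $\eta_0(0)+\int_0^t\eta_0'\chi$, with $j=m$. The result has $N_m$-norm at most $(C_m/2)N_m(\eta_0)$ for a suitable $C_m$.

For (b), round $\ell$ down to a multiple of $1/J$ and apply $\mathcal Q_\ell$ to $k\chi$, with $j=m-1$.

Both approximants are constant on each side beyond $\log n+O(1)$, so they are splines in our sense. The event $|T|>\log n$ has probability at most $2e^{-c\log^2n}$, which accounts for the terms $n^{-1}$.

For (c), compare $h$ with its Taylor polynomial of degree $m-1$ and use equivalence of norms on polynomials. On any interval $I$ of length $\ell$ this gives
$$\sup_I|h'|^2\le C\ell^{-3}\int_Ih^2+C\ell^{2m-2}.$$
For $\ell\le c$, Assumption 3(i) then yields
$$h'(t)^2q(t)\le C\ell^{-3}\int_{t-\ell}^{t+\ell}h^2q+C\ell^{2m-2}q(t).$$
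Integrating, $\|h'(T)\|^2\le C\ell^{-2}\|h(T)\|^2+C\ell^{2m-2}$. Since $\|h(T)\|\le C$, we may take $\ell$ to be a small multiple of $\|h(T)\|^{1/m}$. □

For $\theta\in\Theta$, write $u=\beta-\beta_0$ and $v=\gamma-\gamma_0$. If $j\in\mathcal I$ and $\beta_j\ne0$, then $u_j=\beta_j$ and $v_j=-\gamma_{0j}$. Together with $|\gamma|=1$, this gives
$$|\gamma_0^\top u|\le|u||v|,\qquad \gamma_0^\top v=-|v|^2/2.\tag{5}$$
The first inequality prevents a multiple of $T$ from moving between the link and the linear part.

**Theorem 1.** *Suppose Assumptions 1, 2, 3(i) and 4 hold, $\lambda\ge0$ and $r_n\to0$. With high probability, every global minimizer of $Q$ and every oracle estimator satisfies $\|f_\theta-f_0\|\le C\delta_n$ and*
$$|u|+|v|+\|(\eta-\eta_0)(T)\|\le Cr_n.\tag{6}$$

*Proof.* By (3), uniformly on $\Theta$,
$$L(\theta)-P_n\varepsilon^2=\|f_\theta-f_0\|^2+O(\omega_n\|f_\theta-f_0\|+\omega_n^2).\tag{7}$$
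Both kinds of estimator satisfy $L(\theta)\le L(\beta_0,\gamma_0,\eta_*)+Cs\lambda^2$. Hence $\|f_\theta-f_0\|\le C\delta_n$, and Assumption 4(ii) gives $|v|\le Cr_n$.

Since $\eta$ is Lipschitz, $\|W^\top u+(\eta-\eta_0)(T)\|\le Cr_n$. Subtracting the conditional mean given $T$ yields $\|S(u,0)\|\le Cr_n$, so $|\Pi_0u|\le Cr_n$. By (5), $|u|\le Cr_n+|u||v|$. Thus $|u|\le Cr_n$, and the bound for $\eta$ follows. □

For the oracle property we impose
$$n\,r_n^{3-1/m}\log n\to0,\qquad n\lambda^2/\log p\to\infty.\tag{8}$$
Let $\pi=(\beta_{\mathcal L}^\top,\gamma_{\mathcal I}^\top)^\top$, $z=(\tilde W_{\mathcal L}^\top,g\tilde W_{\mathcal I}^\top)^\top$ and $\Omega=Ezz^\top$. The matrix $\Omega$ annihilates $(0^\top,\gamma_{0\mathcal I}^\top)^\top$. By Assumptions 1, 2 and 4(i), its other eigenvalues lie in $[c,C]$. Let $\Omega^+$ be its Moore–Penrose inverse, and put
$$G(f)=P_n(\varepsilon f),\qquad \pi^*=\Omega^+P_n(\varepsilon z),\qquad S^*=z^\top\pi^*=S(u^*,v^*).$$
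Here $u^*,v^*$ are the two blocks of $\pi^*$, padded with zeros. Both are orthogonal to $\gamma_0$.

Let $V_0$ be the span of the entries of $z$, and let $\Pi^\perp$ be the $L^2(P)$ projection onto its orthogonal complement. Then $G(f)=\langle S^*,f\rangle$ for $f\in V_0$.

Finally set $\iota=\{\log p/(n\lambda^2)\}^{1/4}$ and $x_2=n\iota^2\lambda^2$. Under (8), $\iota\to0$ and $x_2/\log p\to\infty$. Lemma 1(a) with $x=x_2$ gives, with high probability,
$$\max_j|\pi_j^*|\le C\iota\lambda,\qquad\text{and hence}\qquad|\pi^*|\le\delta_n.\tag{9}$$

The next lemma removes the link from the problem with an error of $o(1/n)$. Its proof is a constrained version of the least favourable submodel argument [10].

**Lemma 3.** *Suppose Assumptions 1–4 and (8) hold, and fix the constant in (6). With high probability, uniformly over $\theta\in\Theta$ satisfying (6),*
$$L(\theta)-L^\circ\ge\|S(u,v)-S^*\|^2-2G(\Pi^\perp S(u,v))-o(1/n).\tag{10}$$

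*Proof.* Put $e_n=r_n^{2-1/m}\log n$, so that $r_ne_n=o(1/n)$. With $S=S(u,v)$ and $V=W^\top v$, write $f_\theta-f_0=S+h+R$, where
$$h=(\eta-\eta_0)(T)+\bar w(T)^\top(u+gv),\qquad R=\eta(T+V)-\eta(T)-gV.$$
All three terms belong to $\mathcal F$. We have $\|S\|_\psi+\|h\|\le Cr_n$, $\|h\|_\psi\le C$ and $\langle S,h\rangle=0$. Moreover,
$$|R|\le2M|V|,\qquad |R|\le|(\eta-\eta_0)'(T)||V|+MV^2/2.$$
Thus $\|R\|_\psi\le Cr_n$, and (4) with Lemma 2(c) gives $\|R\|\le Ce_n$.

Since $\omega_n\le r_n$, (3) yields
$$P_nS^2+P_nh^2\le Cr_n^2,\qquad P_nR^2\le Ce_n^2,$$
$$|(P_n-P)S^2|+|P_nSh|+|G(R)|\le Cr_ne_n.$$
Writing $\Psi(h)=P_nh^2-2G(h)$ and applying Cauchy–Schwarz to $P_n\{(S+h)R\}$, we obtain
$$L(\theta)-P_n\varepsilon^2=\|S\|^2-2G(S)+\Psi(h)+O(r_ne_n).\tag{11}$$

We now construct a point of the oracle model with nearly the same $h$. Let
$$\beta^\circ=\beta_0+u^*,\qquad\gamma^\circ=\frac{\gamma_0+v^*}{|\gamma_0+v^*|},\qquad k(t)=\bar w(t)^\top\{\beta-\beta^\circ+\eta_0'(t)(\gamma-\gamma^\circ)\}.$$
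By Assumption 3(ii) and (9), Lemma 2(b) applies with $B=Cr_n$ and $\ell=r_n^{1/m}\ge1/J$. It gives a spline $\xi$ with $\|(\xi-k)(T)\|\le Ce_n$ and $N_m(\xi)\le t_nM/2$, where $t_n=Ce_n/r_n\to0$.

Set $\eta^\circ=(1-t_n)\eta+t_n\eta_*+\xi$. Then $N_m(\eta^\circ)\le M$, so $\theta^\circ=(\beta^\circ,\gamma^\circ,\eta^\circ)$ lies in the oracle model. It satisfies (6) with a larger constant. Let $S^\circ,h^\circ$ be its components in the decomposition above. Then
$$h^\circ-h=\{t_n(\eta_*-\eta)+\xi-k\}(T)$$
has $L^2$ norm $O(e_n)$ and $\psi$-norm $O(t_n)$. By (3), $P_n(h^\circ-h)^2\le Ce_n^2$ and $|G(h^\circ-h)|\le Cr_ne_n$. Therefore $\Psi(h^\circ)=\Psi(h)+O(r_ne_n)$.

Also $S^\circ\in V_0$ and $\|S^\circ-S^*\|\le Cr_n^2$, so $\|S^\circ\|^2-2G(S^\circ)=-\|S^*\|^2+O(r_n^4)$. Subtract (11) at $\theta^\circ$ from (11) at $\theta$, and use $L^\circ\le L(\theta^\circ)$. The identity
$$\|S\|^2-2G(S)+\|S^*\|^2=\|S-S^*\|^2-2G(\Pi^\perp S)$$
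gives (10). □

**Theorem 2.** *Suppose Assumptions 1–4 and (8) hold and $b/\lambda\to\infty$. Suppose also that, for a fixed $\epsilon>0$,*
$$nb^2\sin^2\varphi\to\infty,\qquad n\rho b^2\sin^2\varphi\ge(8+\epsilon)\sigma^2\log s.\tag{12}$$

(a) *With high probability, every global minimizer $\hat\theta$ has $\operatorname{supp}\hat\beta=\mathcal L$ and $\operatorname{supp}\hat\gamma=\mathcal I$, and is an oracle estimator.*

(b) *We have $|\hat\pi-\pi_0-\Omega^+P_n(\varepsilon z)|=o_p(n^{-1/2})$. For nonrandom unit vectors $c_n$ in the range of $\Omega$,*
$$\frac{\sqrt n\,c_n^\top(\hat\pi-\pi_0)}{\sigma(c_n^\top\Omega^+c_n)^{1/2}}\to_dN(0,1).$$

*Proof.* As in the theory of concave penalties for linear models [16], we compare the minimizer with the oracle.

*Step 1: the noise in wrong directions.* Call the following functions *wrong columns*: $\tilde W_j$ for $j\in\mathcal I$, $g\tilde W_j$ for $j\in\mathcal L$, and both of these for $j\in\mathcal N$. Put
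$$x_1=\min\Big\{x_2,\ \frac{n\rho b^2\sin^2\varphi}{(8+\epsilon/2)\sigma^2}\Big\}.$$
By (12), $x_1-\log s\to\infty$.

Consider $k_1$ wrong columns from active covariates and $k_2$ from null covariates, with $k_1+k_2\le\bar s$. Let $V$ be the span of their images under $\Pi^\perp$. We claim that with high probability, for all such choices and all $A\in V$,
$$|G(A)|\le\zeta\|A\|,\qquad \zeta^2=(2+\epsilon/16)\sigma^2(k_1x_1+k_2x_2)/n.\tag{13}$$

Indeed, a unit $A\in V$ equals $S(u,v)$ for some $2\bar s$-sparse $u,v$. Assumption 4(i) gives
$$1\ge\rho\{|\Pi_0(u+vEg)|^2+\kappa^2|\Pi_0v|^2\}.$$
Since $A=S(\Pi_0u,\Pi_0v)$, it follows that $\|A\|_\psi\le C/\kappa$. Apply Lemma 1(a) to $\varepsilon A$ with $x=k_1x_1+k_2x_2\le n\delta_n^2$. The ratio of the second term of that bound to the first is $O(r_n\log n)=o(1)$.

A net of the unit sphere of $V$, of sufficiently small fixed mesh, has at most $C^{k_1+k_2}$ points. There are at most $s^{k_1}(2p)^{k_2}$ choices of columns. So (13) fails with probability at most
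$$2\sum_{k_1+k_2\ge1}(Cse^{-x_1})^{k_1}(Cpe^{-x_2})^{k_2}\to0.$$
In particular, every column $f$ of a null covariate satisfies
$$|G(\Pi^\perp f)|\le C\iota\lambda.\tag{14}$$

*Step 2: the active covariates receive their true roles.* Work on the intersection of the preceding events. Let $\hat S=S(\hat\beta-\beta_0,\hat\gamma-\gamma_0)$ and $d=\|\hat S-S^*\|$. By (5) and (6), dropping $\Pi_0$ in Assumption 4(i) costs $O(r_n^4)=o(1/n)$. Hence
$$d^2\ge\rho\sum_jD_j-o(1/n),\qquad D_j=\|(\hat\beta_j-\beta_{0j}-u_j^*)+g(\hat\gamma_j-\gamma_{0j}-v_j^*)\|^2.\tag{15}$$
Put $t_j=|\hat\beta_j|+|\hat\gamma_j|$, and define

- $k_1$ as the number of active $j$ with a nonzero coefficient in the wrong role;
- $k_2$ as the number of null $j$ with $t_j>\iota\lambda$;
- $k_3$ as the number of active $j$ with $t_j\le a\lambda$;
- $X=\lambda\sum t_j$, summed over the null $j$ with $t_j\le\iota\lambda$.

The distance from $1$ to the span of $g$ is $\sin\varphi$, and so is the distance from $g/\mu$ to the constants. By (9) and $b/\lambda\to\infty$, each $j$ counted by $k_1$ has $D_j\ge(1-o(1))b^2\sin^2\varphi$. Each $j$ counted by $k_3$ has $D_j\ge b^2/4$. Consequently
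$$\rho k_1b^2\sin^2\varphi\le(1+o(1))d^2+o(1/n),\qquad k_3b^2\le Cd^2+o(1/n).\tag{16}$$
The penalty of an oracle estimator is at most $s(a+1)\lambda^2/2$. Minimality of $\hat\theta$ therefore gives
$$L(\hat\theta)-L^\circ+2k_2\iota\lambda^2+2X\le Ck_3\lambda^2.\tag{17}$$

Write $\Pi^\perp\hat S=A+B$, where $A$ comes from the $k_1+k_2$ wrong columns just counted and $B$ from the small null coefficients. Then $\|B\|^2\le C\iota X$, and $|G(B)|\le C\iota X$ by (14). Also $\|A\|\le d+\|B\|$. Thus (13) gives
$$2|G(\Pi^\perp\hat S)|\le2\zeta d+C\zeta\sqrt{\iota X}+C\iota X\le\tfrac12d^2+(2+o(1))\zeta^2+X.$$
Combining this with (10), (16) and (17),
$$(\tfrac12-o(1))d^2+2k_2\iota\lambda^2+X\le(2+o(1))\zeta^2+o(1/n).$$
On the right, the contribution of $k_2$ is $O(k_2\iota^2\lambda^2)$. By (16), the contribution of $k_1$ is at most
$$\Big(\frac{4+\epsilon/8}{8+\epsilon/2}+o(1)\Big)d^2+o(1/n).$$
The fraction is less than $1/2$, so $d^2+k_2\iota\lambda^2+X=o(1/n)$. Since $n\iota\lambda^2\to\infty$, we get $k_2=0$. By (12) and (16), $k_1=k_3=0$. Then (17) gives $L(\hat\theta)\le L^\circ$.

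*Step 3: the null coefficients vanish.* Suppose $t_j>0$ for some $j\in\mathcal N$. For $|t|\le\lambda$, form $\theta(t)$ by adding $t$ to that nonzero coefficient, and renormalizing $\gamma$ if it is an index coefficient. This path lies in $\Theta$ and satisfies (6) with a larger constant. Put $F(t)=L(\theta(t))$. By (10) and (14),
$$F(t)\ge L^\circ-C\iota(\lambda^2+X)-o(1/n)\ge F(0)-o(\lambda^2).\tag{18}$$

We next bound $F''$. The first two $t$-derivatives of $f_{\theta(t)}$ are bounded by $CH$ and $CH^2$, where $H=1+|W_j|+|W^\top\hat\gamma|$. Condition (8) implies $\log^3(np)=o(n)$. Bernstein's inequality, after truncation of $W_j$ at $C\sqrt{\log(np)}$, therefore gives $\max_jP_nW_j^4\le C$ with high probability. Likewise $P_nT^4\le C$, and on the sample
$$|W^\top\hat\gamma-T|\le Cr_n\sqrt{\bar s\log(np)}\le C\sqrt n\,r_n^2\to0.$$
Hence $P_nH^4\le C$. Since $F(t)\le C$ by (7), Cauchy–Schwarz gives $|F''(t)|\le C$.

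Now (18) implies $|F'(0)|\le C|t|+o(\lambda^2)/|t|$. Letting $|t|/\lambda\to0$ slowly gives $F'(0)=o(\lambda)$.

The penalty is locally constant in every active coefficient. Its derivative along the path at zero is therefore $\pm\lambda+O(t_jX)=\pm\lambda(1+o(1))$. This contradicts minimality. So the supports are correct, and $L(\hat\theta)\le L^\circ$ proves (a).

*Step 4: the limit law.* For any oracle estimator, $\Pi^\perp\hat S=0$ and (10) gives $d^2=o(1/n)$. Then (15) and $\mu\ge c$ give $|\hat\pi-\pi_0-\pi^*|=o(n^{-1/2})$. The variable $\varepsilon c_n^\top\Omega^+z$ has mean zero, variance $\sigma^2c_n^\top\Omega^+c_n\ge c$ and bounded fourth moment. Lyapunov's theorem proves (b). □

For cubic splines, $\nu_n\ge c$ and $p$ polynomial in $n$, condition (8) permits $\bar s=n^{\alpha}$ for every $\alpha<1/4$. If a correct partition is imposed on $\Theta$, then $k_1=0$ throughout and the proof does not use (12). Thus (12) is the only condition added by the unknown partition.

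## 4 The Exact Threshold

Define
$$b_{\rm sel}=\sigma\sqrt{2/n}\,(\sqrt{\log p}+\sqrt{\log s}),\qquad b_{\rm role}=\frac{\sigma\sqrt{2\log s/n}}{\sin(\varphi/2)},\qquad b^*=\max(b_{\rm sel},b_{\rm role}).$$

**Theorem 3.** *Suppose Assumptions 1, 2, 3(i) and 4 hold, and the entries of $W$ are independent with mean zero and variance one. Let $s\to\infty$ and $\delta_n=o(\nu_n^3)$. Fix $0<\epsilon\le1$ and $0<\epsilon_0\le\epsilon/4$.*

(a) *If $b\ge(1+\epsilon)b_{\rm sel}$, the procedure of Section 2.2 recovers $\mathcal N$ with high probability.*

(b) *If $b\ge(1+\epsilon)b^*$, then with high probability it recovers all roles, and the refined estimator is an oracle estimator. If Assumption 3(ii) and (8) also hold, this estimator satisfies Theorem 2(b).*

*Proof.* Theorem 1 applies to the first subsample, with constants depending on $\epsilon_0$. Condition on a subsample for which its conclusion holds. Put $\tau=\delta_n^{1/2}$. The rate assumption gives
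$$r_n=o(\tau),\qquad\tau+r_n^{1-1/m}=o(\kappa),\qquad\delta_n=o(\kappa^2).$$
Rule 1 therefore makes no mistakes, and every remaining $j$ has $|\gamma_{0j}|\le2\tau$. All estimates below are uniform over these $j$.

By Lemma 2(c), $\|g_j-g\|\le C(\tau+r_n^{1-1/m})=o(\kappa)$. The function $\chi_j=g_j/\|g_j\|$ is bounded, and
$$\min_\pm\|1\pm\chi_j\|=(2+o(1))\sin(\varphi/2)\ge c\kappa.\tag{19}$$
For $\chi\in\{1,\chi_j,1+\chi_j,1-\chi_j\}$ and their negatives, put $Z_j(\chi)=P_{n_1}(U_jW_j\chi)$. Then $Z_j^L=Z_j(1)$. Hoeffding's inequality gives, with high probability,
$$Z_j^I=(1+o(\kappa^2))Z_j(\chi_j).\tag{20}$$

Write $U_j=\varepsilon+\Xi_j+\Gamma_j$, where
$$\Xi_j=(f_0-\tilde f)(W^{(j)}),\qquad\Gamma_j=f_0(W)-f_0(W^{(j)}).$$
We have $\|\Xi_j\|\le C\tau$, $\|\Xi_j\|_\psi\le C$ and $|\Gamma_j|\le C|b_jW_j|$.

By independence, $(\varepsilon+\Xi_j)W_j\chi$ has mean zero and variance $\sigma^2\|\chi\|^2+O(\tau^2)=(1+o(1))\sigma^2\|\chi\|^2$. Apply Lemma 1(a) with $x=(1+\epsilon_0)\log p$ for null $j$, and with $x=(1+\epsilon_0)\log s$ for active $j$. Its second term is negligible because $\sqrt{x/n}\,\log n\le C\omega_n=o(\kappa)$. Hence, with high probability,
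$$|P_{n_1}\{(\varepsilon+\Xi_j)W_j\chi\}|\le(1+o(1))\sigma\|\chi\|\sqrt{2x/n_1}.\tag{21}$$
For null $j$ we have $\Gamma_j=0$. Since $\tilde\sigma\to_p\sigma$ and $\sqrt{1+\epsilon_0}<1+\epsilon_0$, Rule 2 declares all null covariates null.

For active $j$, let $(d_j,d_j')=(1,\chi_j)$ if $j\in\mathcal L$, and $(d_j,d_j')=(\chi_j,1)$ if $j\in\mathcal I$. In the first case $E(\Gamma_jW_j\mid W^{(j)})=\beta_{0j}$. In the second it equals $\gamma_{0j}\eta_0'(\gamma_0^\top W^{(j)})+O(\gamma_{0j}^2)$. In both cases it is within $o(\kappa|b_j|)$ of $b_jd_j$ in $L^2$. By Lemma 1(a), the sampling error of $P_{n_1}(\Gamma_jW_j\chi)$ is $O(|b_j|\delta_n)$ with high probability. Together with (21), this gives
$$|Z_j(\chi)-b_j\langle d_j,\chi\rangle|\le\|\chi\|\big\{o(\kappa|b_j|)+(1+\epsilon_0)\sigma\sqrt{2\log s/n_1}\big\}.\tag{22}$$

Our choice of $\epsilon_0$ ensures that $(1+\epsilon)\sqrt{1-\epsilon_0}>1+\epsilon_0$. Taking $\chi=d_j$ in (22) shows that Rule 2 discards no active covariate when $b\ge(1+\epsilon)b_{\rm sel}$. This proves (a).

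For (b), take $\chi=d_j\pm d_j'$, for which $\langle d_j,\chi\rangle=\|\chi\|^2/2$. By (19), (22) and $b\ge(1+\epsilon)b_{\rm role}$,
$$\operatorname{sgn}(b_j)\{Z_j(d_j)\pm Z_j(d_j')\}\ge c|b_j|\kappa^2$$
for both signs. Thus $|Z_j(d_j)|-|Z_j(d_j')|\ge c|b_j|\kappa^2$. Both statistics are $O(|b_j|)$, so the factor in (20) cannot reverse the comparison. Rule 3 is therefore correct. The last assertion follows from Step 4 of the proof of Theorem 2, which uses no condition on $b$. □

For a given link and $W\sim N(0,I_p)$, the quantities $\mu,\kappa,\varphi$ do not depend on $\gamma_0$. Let $\mathcal P(s,b)$ be the set of $(\beta_0,\gamma_0)$ in (1) with $|\beta_0|\le M/2$ and exactly $s$ active covariates, each with absolute effect at least $b$.

**Theorem 4.** *Let $W\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ be independent. Suppose $N_2(\eta_0)\le M$, $\mu\ge c$, $s\to\infty$, $s\le p/2$ and $s\log p=o(n\kappa^4)$. If $b\le(1-\epsilon)b^*$ for a fixed $\epsilon\in(0,1)$, then every procedure, even one that knows $\eta_0$, $\sigma$, $s$ and $b$, satisfies*
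$$\inf_{\mathcal P(s,b)}P(\hat{\mathcal L}=\mathcal L,\ \hat{\mathcal I}=\mathcal I)\to0.$$
*If $b\le(1-\epsilon)b_{\rm sel}$, this remains true when it is known that $\gamma_0=(1,0,\dots,0)^\top$.*

*Proof.* The classes decrease with $b$, so it suffices to treat two cases.

*Case 1: $b=(1-\epsilon)b_{\rm sel}$.* Take $\gamma_0=(1,0,\dots,0)^\top$. Split $\{2,\dots,p\}$ into a set $A$ of $s-1$ linear covariates with coefficient $b$ and a set $B$ of null covariates. Put $\chi=b$.

*Case 2: $b=(1-\epsilon)b_{\rm role}$.* Choose $\varsigma=\pm1$ with $\varsigma Eg\ge0$. Split $\{2,\dots,s\}$ into a set $A$ of $\lfloor(s-1)/2\rfloor$ linear covariates with coefficient $b$ and a set $B$ of index covariates with coefficient $\varsigma b/\mu$. Choose $\gamma_{01}>0$ to make $|\gamma_0|=1$, and let all other covariates be null. Put $\chi=b(1-\varsigma g/\mu)$, so that $\|\chi\|=2b\sin(\varphi/2)\ge cb\kappa$.

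In both cases $sb^2=o(\kappa^2)$, so these parameters belong to $\mathcal P(s,b)$ for large $n$. Moreover,
$$D:=\sqrt n\|\chi\|/\sigma=(1-\epsilon+o(1))\big(\sqrt{2\log|A|}+\sqrt{2\log|B|}\big).\tag{23}$$
Give $A$ the uniform prior over sets of its size. Maximum likelihood is a Bayes rule for exact recovery. It therefore suffices to show that, with high probability, the true split does not maximize the likelihood.

Exchanging $j\in A$ with $k\in B$ changes the regression function by
$$\chi(W_k-W_j)+R_{jk}.$$
Here $R_{jk}=0$ in Case 1, and $|R_{jk}|\le Cb^2(W_j-W_k)^2$ in Case 2. For $j,k\in A\cup B$,
$$\frac{E(\chi^2W_jW_k)}{\|\chi\|^2}=1_{\{j=k\}}+\gamma_{0j}\gamma_{0k}\frac{E\{\chi^2(T^2-1)\}}{\|\chi\|^2}=1_{\{j=k\}}+O(b^2/\kappa^2).$$
The variable $\chi^2W_jW_k/\|\chi\|^2$ has $\psi_1$-norm $O(\kappa^{-2})$. Since $\log p=o(n\kappa^4)$, Bernstein's inequality for sub-exponential variables gives, uniformly and with high probability,
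$$P_n(\chi^2W_jW_k)=\|\chi\|^2(1_{\{j=k\}}+o(1)).$$
Chebyshev's inequality and $s=o(n)$ give $\max_{j\le s}P_nW_j^4\le4$ with high probability. Hence $\max_{j,k}P_nR_{jk}^2\le Cb^4=o(\|\chi\|^2)$.

Condition on such a design, and put $Z_j=\sqrt nP_n(\varepsilon\chi W_j)/(\sigma\|\chi\|)$. These variables are jointly Gaussian, with variances $1+o(1)$ and covariances $o(1)$, uniformly. The log likelihood ratio of the exchanged split to the true one is
$$\Lambda_{jk}=D(Z_k-Z_j)-(1+o(1))D^2+n\sigma^{-2}P_n(\varepsilon R_{jk}).$$
The last term vanishes in Case 1. In Case 2 it is Gaussian with standard deviation $o(D)$, so its largest absolute value is $o_p(D\sqrt{\log s})=o_p(D^2)$.

Sudakov–Fernique comparison with independent normal variables, followed by Gaussian concentration, gives
$$\max_{k\in B}Z_k-\min_{j\in A}Z_j\ge(1-o_p(1))\big(\sqrt{2\log|A|}+\sqrt{2\log|B|}\big).$$
By (23), some $\Lambda_{jk}$ is positive with high probability. □

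## 5 Gaussian Example

Let $W\sim N(0,\Sigma)$, with eigenvalues in $[\rho,C]$, and let $\eta_0$ be a non-affine link satisfying Assumption 2. Assumption 3 holds because $T$ is normal and $\bar w$ is linear. The vector $\tilde W$ is independent of $T$, and
$$\operatorname{Var}(\tilde W^\top w)=\min_t\,(w-t\gamma_0)^\top\Sigma(w-t\gamma_0)\ge\rho|\Pi_0w|^2.$$
This gives Assumption 4(i).

Put $\nu_0=\min_{t_0,t_1}\|\eta_0(T)-t_0-t_1T\|$, and let $\varrho$ be the correlation of $T$ and $W^\top\gamma$. The normalized Hermite polynomials of degree $k$ in the two standardized indices have inner product $\varrho^k$. Let $a_k$ be the Hermite coefficients of $\eta_0(T)$. Projecting onto degrees $k\ge2$ removes both linear parts and gives
$$\|f_\theta-f_0\|^2\ge\sum_{k\ge2}a_k^2(1-\varrho^{2k})\ge\nu_0^2(1-\varrho^2).$$
Moreover $1-\varrho^2\ge c\{1-(\gamma^\top\gamma_0)^2\}\ge c|\gamma-\gamma_0|^2/2$, and $\kappa^2=\sum_{k\ge2}ka_k^2/\operatorname{Var}(T)\ge c\nu_0^2$. Thus Assumption 4(ii) holds with $\nu_n=c\nu_0$.

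**Corollary 1.** *Let $\Sigma=I_p$, let the errors be Gaussian and independent of $W$, and fix a non-affine link satisfying Assumption 2. Suppose $s\to\infty$, $s\le p/2$ and $(s+\log n)\log(np)\log n=o(n)$. For every fixed $\epsilon\in(0,1)$, recovery of all roles with high probability, uniformly over $\mathcal P(s,b)$, is possible if $b\ge(1+\epsilon)b^*$ and impossible if $b\le(1-\epsilon)b^*$. If a correct partition is supplied, the threshold in the worst case over partitions is $b_{\rm sel}$.*

*Proof.* Take $\bar s=s$, $\lambda=0$ and $J\to\infty$ slowly enough that $\delta_n\to0$. Theorem 3 holds along every parameter sequence, and hence uniformly. Theorems 3(b) and 4 give the first assertion. Theorem 3(a) and the last part of Theorem 4 give the second. □

In this setting, not knowing the partition leaves the threshold unchanged precisely when
$$\sin(\varphi/2)\ge\frac{\sqrt{\log s}}{\sqrt{\log p}+\sqrt{\log s}}.$$
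The right side is at most $1/2$, and it tends to $1/2$ when $\log s/\log p\to1$. So the partition can be learned at no cost at every sparsity level if and only if $\varphi\ge60^\circ$, that is, $4(Eg)^2\le Eg^2$.

Finally, the constant 8 in Theorem 2 is optimal. Take $\Sigma=I_p$, $\rho=1$, Gaussian errors, $m=3$, $M$ large, and
$$\eta_0(t)=t+n^{-1/30}\sin t,\quad \bar s=s\asymp n^{1/10},\quad\log p\asymp n^{1/40},\quad J\asymp n^{1/7},\quad\lambda=n^{-0.48}.$$
Then $\nu_n\asymp\kappa\asymp\varphi\asymp n^{-1/30}$ and $r_n^2=o(n^{-0.76})$. Condition (8) and the side conditions of Theorem 4 hold, and $b^*/\lambda\to\infty$. Since $\varphi\to0$,
$$n(b^*)^2\sin^2\varphi=(8+o(1))\sigma^2\log s.$$
Above $(1+\epsilon)b^*$, the SCAD estimator has the oracle property. Below $(1-\epsilon)b^*$, no estimator recovers the roles uniformly over $\mathcal P(s,b)$.

## 6 Conclusion

Under the stated assumptions, the oracle property of SCAD-penalized splines holds for global minimizers in high dimension without a known partition. The additional signal required is controlled by the angle $\varphi$. For standard Gaussian covariates and Gaussian errors, the upper and lower bounds agree in their leading constants.

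The constant in Theorem 2 is optimal over the class of designs, but we have not determined the threshold for each individual correlated design. That question remains open here, as do efficient computation and covariates that enter both parts of the model.

## References

[1] Boucheron, S., Lugosi, G., Massart, P. *Concentration Inequalities*. Oxford University Press, Oxford, 2013

[2] Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B. Variable selection with Hamming loss. *The Annals of Statistics*, 46: 1837–1875 (2018)

[3] Carroll, R.J., Fan, J., Gijbels, I., Wand, M.P. Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92: 477–489 (1997)

[4] Cui, S., Guo, X., Zhang, Z. Estimation and inference in ultrahigh dimensional partially linear single-index models. arXiv:2404.04471 (2024)

[5] Fan, J., Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96: 1348–1360 (2001)

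[6] Ji, P., Jin, J. UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, 40: 73–103 (2012)

[7] Lian, H., Liang, H. Separation of linear and index covariates in partially linear single-index models. *Journal of Multivariate Analysis*, 143: 56–70 (2016)

[8] Liang, H., Liu, X., Li, R., Tsai, C.L. Estimation and testing for partially linear single-index models. *The Annals of Statistics*, 38: 3811–3836 (2010)

[9] Liu, M., Katsevich, E., Janson, L., Ramdas, A. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 109: 277–293 (2022)

[10] Murphy, S.A., van der Vaart, A.W. On profile likelihood. *Journal of the American Statistical Association*, 95: 449–465 (2000)

[11] Ndaoud, M., Tsybakov, A.B. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66: 2517–2532 (2020)

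[12] Schumaker, L.L. *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, Cambridge, 2007

[13] Wang, W., Zhu, Z.Y. Variable selection for the partial linear single-index model. *Acta Mathematicae Applicatae Sinica, English Series*, 33: 373–388 (2017)

[14] Xia, Y., Tong, H., Li, W.K. On extended partially linear single-index models. *Biometrika*, 86: 831–842 (1999)

[15] Yu, Y., Ruppert, D. Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, 97: 1042–1054 (2002)

[16] Zhang, C.H., Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27: 576–593 (2012)

[17] Zhang, H.H., Cheng, G., Liu, Y. Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106: 1099–1112 (2011)

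[18] Zhang, J., Wang, T., Zhu, L., Liang, H. A dimension reduction based approach for estimation and variable selection in partially linear single-index models with high-dimensional covariates. *Electronic Journal of Statistics*, 6: 2235–2273 (2012)
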